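# Approximating Convex Pareto Sets for a Decision Maker Who Changes the Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex Pareto set is usually approximated in advance. A decision maker then explores convex combinations of the computed solutions and places upper bounds on the objectives. The usual quality guarantee does not survive such bounds. We determine how many optimizations are needed for a guarantee that does.

We consider convex problems with a fixed number $m\ge2$ of objectives, scaled to $[0,1]$. In each round of a session, the part of the Pareto set within the current bounds must be approximated with additive error $\varepsilon$, by points that satisfy these bounds exactly. The first round uses the original bounds. Later rounds may use any bounds that retain a point of the previous answer. For $r\le m-1$ rounds, the worst-case number of solutions that must be computed in advance is $\Theta(\varepsilon^{-r(2m-r-1)/4})$. For $m$ or more rounds, including unlimited sessions, it is
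$$\Theta\big(\varepsilon^{-m(m-1)/4}\sqrt{\log(1/\varepsilon)}\big).$$
The upper bounds use only weighted-sum problems. They rest on a convergence theorem for the sandwich algorithm of Rennen, van Dam and den Hertog that requires no smoothness.

A quadratic exponent also arises without interaction. Suppose we require a convex $\varepsilon$-approximation in which no non-dominated point can be improved by more than $\varepsilon$ in one objective without worsening another. For $m\ge4$, the worst-case exponent then lies between $(m-2)(m-3)/4$ and $m(m-1)/4$.

**Keywords:** Convexity, ε-Pareto optimality, Interactive methods, Multi-objective optimization, Pareto navigation, Sandwich algorithms, Worst-case complexity.

**JEL Classification:** C61.

## 1 Introduction

When a single optimization is expensive, multi-objective decisions are often made in two stages. First a database of solutions is computed. A decision maker then explores convex combinations of these solutions, without waiting for new optimizations. Radiation therapy planning is a prominent example. One of the two basic operations in the navigation method of Monz et al. (2008) is to place an upper bound on an objective, such as the dose in a sensitive organ.

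For convex problems, the database can be generated by a sandwich algorithm (see, e.g., Solanki et al. (1993), Craft et al. (2006), Rennen et al. (2011), and Bokrantz and Forsgren (2013)). The algorithm of Rennen et al. (2011) certifies that each Pareto point is matched up to $\varepsilon$ in every objective. However, the matching point may violate a bound that is imposed later, and the best available point that respects the bound may be much worse. Referring to Klamroth and Miettinen (2008), Rennen et al. (2011) end by asking about the effects and benefits of letting the decision maker change the upper bounds. We answer this question in terms of their cost measure, the number of optimizations.

Earlier convergence results concern approximations with fixed bounds. For $m$ objectives, the benchmark is the order $\varepsilon^{-(m-1)/2}$ of Dudley (1974) and Bronshteyn and Ivanov (1976). Rote (1992) proved this order for sandwich algorithms in the plane. For higher dimensional sandwich algorithms, Lammel and Küfer (2023) obtain the optimal order under regularity assumptions. Related results for other schemes are due to Kamenev (see Lotov et al. (2004)), Ararat et al. (2024), and Alshahrani (2026). Dörfler et al. (2026) concentrate the accuracy in a region chosen by the user.

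Exactness in some of the objectives has been studied for general problems by Herzel et al. (2021) and Bazgan et al. (2023). Approximations of polynomial size can be exact in one prescribed objective, but in general not in two. In our setting any number of objectives may be bounded, provided that the bounds retain a point that has just been shown.

This paper has three results, in each of which $m$ is fixed and the objectives take values in $[0,1]$. Firstly, we find the exact worst-case order of the database needed for $r$ rounds of interaction. Define
$$\kappa(m,r)=\tfrac12\sum_{j=1}^{m-1}\min\{j,r\},\qquad 
N(m,r,\varepsilon)=\begin{cases}\varepsilon^{-\kappa(m,r)}&\text{if } r<m,\\ \varepsilon^{-\kappa(m,r)}\sqrt{\log(1/\varepsilon)}&\text{if } m\le r\le\infty.\end{cases}\tag{1}$$
We show that $\Theta(N(m,r,\varepsilon))$ optimizations are sufficient and, in the worst case, necessary. The classical exponent is $\kappa(m,1)=(m-1)/2$. One change of the bounds raises it to $m-3/2$. Further changes raise it to $m(m-1)/4$, after which one database serves sessions of any length.

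Secondly, we bound the number of iterations of the algorithm of Rennen et al. (2011) for every convex problem, with a separate tolerance for each objective. For equal tolerances, this gives the optimal order $\varepsilon^{-(m-1)/2}$ without smoothness. Our first result uses tolerances of the very different orders $\varepsilon,\varepsilon^2,\dots,\varepsilon^m$.

Thirdly, we consider whether the non-dominated points of an approximation are nearly Pareto optimal. Rennen et al. (2011) show that they cannot be improved by more than $\varepsilon$ in all objectives at once. A large improvement in a single objective remains possible, and Bokrantz and Miettinen (2015) use an additional optimization after navigation to recover such losses. We construct convex approximations that exclude these improvements in advance. We also prove that any such construction has worst-case exponent at least $m^2/4-O(m)$.

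Section 2 defines sessions, and Section 3 describes the sandwich algorithm. Its convergence is analyzed in Section 4. Sections 5 and 6 contain the upper and lower bounds for sessions, and Section 7 treats the quality of non-dominated points. Section 8 discusses how the results can be applied, and Section 9 concludes.

## 2 Problem definition and notation

Inequalities between vectors are componentwise. We write $z\wedge u$ and $z\vee u$ for the componentwise minimum and maximum, $\mathbf 1$ for the all-one vector, and $e^i$ for the $i$th unit vector. Constants in $O$, $\Omega$ and $\Theta$ depend only on $m$. We take $0<\varepsilon\le1/2$, and "small $\varepsilon$" means below a threshold that depends only on $m$.

We consider the multi-objective problem (MOP)
$$\min\ f(x)=[f_1(x),\dots,f_m(x)]^\top\quad\text{s.t.}\quad x\in X,\ \ f(x)\le z^{ub},$$
where $m\ge2$, the set $X$ is compact and convex, and the $f_i$ are continuous and convex. The objectives are scaled so that $f\ge0$ and $z^{ub}=\mathbf 1$. Let $Z\subseteq[0,1]^m$ be the set of feasible objective vectors, which we assume to be nonempty, and let $K=Z+\mathbb R^m_+$. The set $K$ is closed and convex, and
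$$z\in K\ \Longrightarrow\ z\wedge\mathbf 1\in K.\tag{2}$$

A point $p$ of a set $A$ is *non-dominated* in $A$ if no other point $z\in A$ satisfies $z\le p$. The Pareto set consists of the non-dominated points of $K$. For $w\ge0$, we write $\sigma_A(w)=\min_{z\in A}w^\top z$. A *weighted-sum problem* asks for a point of $Z$ that attains $\sigma_K(w)$. We assume that these problems are solved exactly, and we do not count computations on the resulting polyhedra.

A *database* is a finite set $Y\subseteq Z$, stored together with corresponding solutions. We define
$$IPS(Y)=\operatorname{conv}Y+\mathbb R^m_+.$$
For each $p\in IPS(Y)$, some convex combination $x$ of the stored solutions satisfies $f(x)\le p$. The points of $IPS(Y)$ are thus objective levels that can be promised to the decision maker.

**Definition 1.** A *reply* to a vector of bounds $u$ is a set $R\subseteq IPS(Y)$ such that

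- every $p\in R$ satisfies $p\le u$;
- for every $z\in K$ with $z\le u$, there is a $p\in R$ with $p\le z+\varepsilon\mathbf 1$.

**Definition 2.** In a *session*, the bounds in round 1 are $u^1=z^{ub}$. After receiving a reply to $u^k$, the decision maker may choose any $u^{k+1}$ such that $p\le u^{k+1}$ for some point $p$ of that reply. A database *supports $r$ rounds*, where $1\le r\le\infty$, if some rule provides a reply in each of the first $r$ rounds, whatever the decision maker chooses.

The decision maker may, for instance, select a displayed point, forbid some of its objectives to become worse, and ask what can be achieved in the others.

## 3 Sandwich algorithms

### 3.1 Inner and outer approximations

Suppose that weighted-sum problems have been solved for a finite set $W$ of weights, giving the database $Y$. The inner approximation is $IPS=IPS(Y)$, and the outer approximation is
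$$OPS=\{z\in[0,1]^m\mid w^\top z\ge\sigma_K(w)\text{ for all }w\in W\}+\mathbb R^m_+.$$
We have $IPS\subseteq K\subseteq OPS$, and property (2) also holds for $OPS$.

### 3.2 Algorithm of Rennen et al.

The enhanced algorithm of Rennen et al. (2011) uses dummy points to generate the facets of $IPS$. We describe it directly in terms of these facets. Its input is a tolerance vector $\tau\in(0,1]^m$.

1. Solve the weighted-sum problems for $e^1,\dots,e^m$.
2. Compute
$$\alpha=\max_w\frac{\sigma_{IPS}(w)-\sigma_{OPS}(w)}{w^\top\tau},$$
where $w$ ranges over the inner normals of the facets of $IPS$.
3. If $\alpha\le1$, stop. Otherwise, solve the weighted-sum problem for a maximizing $w$, update $IPS$ and $OPS$, and return to Step 2.

Ties may be broken arbitrarily. The value $\alpha$ is the smallest number for which $OPS+\alpha\tau\subseteq IPS$. At termination we therefore have $OPS+\tau\subseteq IPS$.

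## 4 Number of optimizations of the sandwich algorithm

### 4.1 General idea behind the analysis

Number the objectives so that $\tau_1\le\dots\le\tau_m$. Since $OPS+\mathbf 1\subseteq IPS$, we always have $\alpha\le1/\tau_1$. For $\delta=2,4,8,\dots$, *phase $\delta$* consists of the iterations with $\delta/2<\alpha\le\delta$.

For an iteration $k$ in this phase, let $z^k$ be the computed point, and scale its weight $w^k$ so that $\delta(w^k)^\top\tau=1$. Put $v^k=w^k+\mathbf 1$. Then
$$1\le v^k_i\le V_i:=1+\frac1{\delta\tau_i}.\tag{3}$$

The points $z^k$ need not be far apart, because an iteration may improve only $OPS$. We show instead that the weights are far apart when measured against caps of $K$. We then replace the computed points by suitable averages over $K$ and apply a packing argument. Caps are a standard tool in polyhedral approximation (see, e.g., Arya et al. (2017)).

### 4.2 Separation of the weights

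For $v\ge\mathbf 1$, define the cap
$$C(v)=\{z\in K\mid v^\top z\le\sigma_K(v)+1\}.$$
It is compact and has nonempty interior. Its *width along* a vector $d$ is the difference between the maximum and the minimum of $d^\top z$ over $C(v)$.

**Lemma 1.** *If $j<k$ are iterations of the same phase, then the width of $C(v^j)$ along $v^k-v^j$ exceeds $\omega_0=1/(10m+8)$.*

*Proof.* Write $v=v^j$ and $d=v^k-v^j=w^k-w^j$, and let $\omega$ be the width. Let $z^*\in Z$ minimize $v^\top z$. The cap contains $z^*+e^i/v_i$, and it contains $z^*+(z-z^*)/(1+v^\top(z-z^*))$ for each $z\in K$. Hence
$$|d_i|\le\omega v_i,\qquad |d^\top(z-z^*)|\le\omega\big(1+v^\top(z-z^*)\big)\quad\text{for }z\in K.\tag{4}$$

Consider the approximations at the start of iteration $k$. Let $y\in OPS\cap[0,1]^m$ minimize $(w^k)^\top y$ over $OPS$. As $z^j\in IPS$ and $\alpha>\delta/2$, we have $(w^k)^\top(z^j-y)>1/2$. As $\alpha\le\delta$, the point $z=(y+\delta\tau)\wedge\mathbf 1$ belongs to $K$. Moreover, $a:=(w^j)^\top(y-z^j)\ge0$, since $y$ satisfies the inequality added in iteration $j$.

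The points $z,y,z^j,z^*$ lie in the unit cube, and $0\le z-y\le\delta\tau$. Therefore
$$v^\top(z-y)\le1+m,\qquad v^\top(y-z^j)\le a+m,\qquad v^\top(z^j-z^*)\le m.$$
Together with (4), this gives
$$|d^\top(y-z^j)|\le|d^\top(z-y)|+|d^\top(z-z^*)|+|d^\top(z^j-z^*)|\le\omega(a+5m+4).$$
It follows that
$$\tfrac12<(w^k)^\top(z^j-y)=-a-d^\top(y-z^j)\le(\omega-1)a+\omega(5m+4),$$
which is impossible if $\omega\le\omega_0$. ∎

Let $\mu_v$ be the probability density on $K$ proportional to $\exp(-v^\top z)$, and let $b(v)$ be its mean. These densities are familiar from simulated annealing (Kalai and Vempala (2006)) and from the entropic barrier (Bubeck and Eldan (2019)). Part (b) below is a standard property from that literature.

**Lemma 2.** *There is a $c\in(0,1]$, depending only on $m$, such that for all $v,v'\ge\mathbf 1$:*

*(a) $b(v)\in K\cap[0,2]^m$;*

*(b) $v^\top(b(v')-b(v))\ge-m$;*

*(c) if the width of $C(v)$ along $v'-v$ is at least $\omega_0$, then $(v'-v)^\top(b(v)-b(v'))\ge c$.*

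*Proof.* (a) Convexity gives $b(v)\in K$. By (2), the conditional distribution of $z_i$ given the other coordinates is exponential with rate $v_i\ge1$, shifted by a number in $[0,1]$. Its mean is thus at most 2.

(b) Let $z^*$ minimize $v^\top z$ over $K$. The quantity
$$t^m\int_K\exp(-tv^\top(z-z^*))\,dz=\int_{t(K-z^*)}\exp(-v^\top y)\,dy$$
is nondecreasing in $t>0$. Its logarithmic derivative at $t=1$ is $m-v^\top(b(v)-z^*)$. Hence $v^\top b(v)\le\sigma_K(v)+m\le v^\top b(v')+m$.

(c) The function $\ell=\log(\mu_v/\mu_{v'})$ equals $(v'-v)^\top z$ plus a constant. Thus
$$(v'-v)^\top(b(v)-b(v'))=\int_K\mu_v\,(1-\exp(-\ell))\,\ell\,dz,\tag{5}$$
and the integrand is nonnegative.

Let $z^0$ maximize $|\ell|$ over $C=C(v)$, with value $M\ge\omega_0/2$. On $C'=z^0+(C-z^0)/4\subseteq C$, we have $|\ell|\ge M-2M/4\ge\omega_0/4$.

For $n\ge1$, the set $\{z\in K\mid v^\top(z-z^*)\le n\}$ is contained in $z^*+n(C-z^*)$. Consequently,
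$$\int_K\exp(-v^\top(z-z^*))\,dz\le\Gamma\operatorname{vol}C,\qquad\text{where }\Gamma=\sum_{n\ge1}n^m\exp(1-n).$$
So $C'$ has probability at least $4^{-m}\exp(-1)/\Gamma$ under $\mu_v$. On $C'$, we have $(1-\exp(-\ell))\ell\ge(1-\exp(-\omega_0/4))\,\omega_0/4$. Substituting these two bounds in (5) proves the claim. ∎

### 4.3 Counting the iterations

The next proof places a grid on a combination of weights and points, as in the construction of Dudley (1974). We do this in all but two coordinates. The remaining two are treated separately, which yields the square root of a logarithm.

**Lemma 3.** *Let $V_1\ge\dots\ge V_m\ge1$, and let $c$ be as in Lemma 2. Consider pairs $(v^k,b^k)$ with $1\le v^k_i\le V_i$ and $b^k\in[0,2]^m$. Suppose that the numbers $D_{jk}=(v^j)^\top(b^k-b^j)$ satisfy $D_{jk}\ge-m$ and $D_{jk}+D_{kj}\ge c$ for all $j\ne k$. Then the number of pairs is*
$$O\Big(\sqrt{V_3\cdots V_m}\,\Big[\sqrt{V_2\big(1+\log(V_1/V_2)\big)}+(1+\log V_1)^2\Big]\Big).$$

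*Proof.* We divide the pairs into groups in three steps.

First, split them into $m!$ classes according to the order of the components of $v^k$. Within a class, renumber the coordinates so that $v_1^k\ge\dots\ge v_m^k$. The bounds $v^k_i\le V_i$ remain valid, because the $V_i$ are nonincreasing.

Second, let $\rho=(2m+c)/(2m+c/2)>1$. Split each class according to the value $U\in\{1,\rho,\rho^2,\dots\}$ for which $U\le v_2^k<\rho U$, and multiply $v^k$ by $U/v^k_2$. After this rescaling,
$$D_{jk}\ge-m,\qquad D_{jk}+D_{kj}\ge(2m+c)/\rho-2m=c/2.$$
We also have $U\le v_1^k\le V_1$, $v_2^k=U\le V_2$, and $0\le v^k_i\le W_i:=\min\{U,V_i\}$ for $i\ge3$.

Third, for $i\ge3$, divide $[-2W_i,W_i]$ into $O(\sqrt{W_i})$ intervals of length at most $\sqrt{cW_i/(4m)}$. Split the pairs according to the intervals that contain the numbers $v_i^k-W_ib_i^k$. This gives $O(\sqrt{V_3\cdots V_m})$ groups for each $U$.

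Fix a group. There are numbers $a_i$ with $|a_i|\le2W_i$ such that
$$v_i^k=a_i+W_ib_i^k+\xi_i^k,\qquad(\xi_i^k)^2\le cW_i/(4m)\qquad(i\ge3).$$
Define
$$g^k=Ub_2^k+\sum_{i\ge3}\big(a_ib_i^k+\tfrac12W_i(b_i^k)^2\big),$$
so that $|g^k|\le6mU$. Writing $d=b^k-b^j$, we obtain
$$v_1^j(b_1^k-b_1^j)+g^k-g^j=D_{jk}+\sum_{i\ge3}\big(\tfrac12W_id_i^2-\xi_i^jd_i\big)\ge D_{jk}-c/8.\tag{6}$$
Adding (6) for $(j,k)$ and for $(k,j)$ gives
$$(v_1^k-v_1^j)(b_1^j-b_1^k)\ge c/4.\tag{7}$$

The values $v_1^k$ are therefore distinct. Number the pairs in the group $0,\dots,n$ so that $v_1^{k+1}=(1+s_k)v_1^k$ with $s_k>0$. By (6) and (7),
$$g^{k+1}-g^k\ge\frac{c}{4s_k}-m-1.$$
Summing over $k$ shows that $\sum_k1/s_k=O(U+n)$. We also have $\sum_k\log(1+s_k)\le L_U:=1+\log(V_1/U)$. Since $1/\log(1+s)\le1+1/s$, the Cauchy–Schwarz inequality yields
$$n^2\le\sum_k\log(1+s_k)\cdot\sum_k(1+1/s_k)=O\big(L_U(U+n)\big).$$
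The group thus contains $O(\sqrt{L_UU}+L_U)$ pairs.

It remains to sum over the geometric sequence of values $U\le V_2$. The terms $L_U$ sum to $O((1+\log V_1)^2)$. For the other terms, use
$$L_U\le\big(1+\log(V_1/V_2)\big)\big(1+\log(V_2/U)\big),\qquad\sum_U\sqrt{U\big(1+\log(V_2/U)\big)}=O(\sqrt{V_2}).$$
This gives the stated bound. ∎

**Theorem 1.** *Consider any MOP as in Section 2, and let $0<\tau_1\le\dots\le\tau_m\le1$. The algorithm of Section 3.2 stops after*
$$O\left(\frac1{\sqrt{\tau_3\cdots\tau_m}}\left[\sqrt{\frac{1+\log(\tau_2/\tau_1)}{\tau_2}}+\Big(1+\log\frac1{\tau_1}\Big)^3\right]\right)$$
*weighted-sum problems. In particular, if $\tau_1\ge\tau_2^2$, this number is*
$$O\left(\sqrt{\frac{1+\log(\tau_2/\tau_1)}{\tau_2\cdots\tau_m}}\right).\tag{8}$$

*Proof.* By Lemmas 1 and 2, the pairs $(v^k,b(v^k))$ of one phase satisfy the conditions of Lemma 3, with $V_i$ as in (3). We have
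$$V_i\le2/\tau_i,\qquad V_1/V_2\le\tau_2/\tau_1,\qquad\sqrt{V_2}\le1+(\delta\tau_2)^{-1/2}.$$
There are $O(1+\log(1/\tau_1))$ phases, and $\sum_\delta\delta^{-1/2}=O(1)$. Summing over the phases gives the first bound. If $\tau_1\ge\tau_2^2$, then $(1+\log(1/\tau_1))^3=O(\tau_2^{-1/2})$, which gives (8). ∎

## 5 Databases that support changing bounds

### 5.1 General idea behind the construction

If a displayed point lies very close to the boundary of $K$, using it as a bound leaves almost no room for approximation error. We therefore display only points that have some slack. The slack must be defined so that it is preserved from one round to the next.

**Definition 3.** Given $OPS$, let $P$ be the set of all $p\in\mathbb R^m$ with the following property. For every nonempty $S\subseteq\{1,\dots,m\}$, there is a *witness* $z\in OPS$ with
$$z_i\le p_i\ \text{ for all }i\in S,\qquad\sum_{i\in S}(p_i-z_i)\ge\varepsilon.$$
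With $\theta=\varepsilon/2$, let $P_k=P\cap(OPS+\theta^k\mathbf 1)$ for $k\ge1$, and let $P_\infty=P$.

These sets are polyhedra in $\mathbb R^m_+$, and they are closed under adding nonnegative vectors. They satisfy $K+\varepsilon\mathbf 1\subseteq P_1\subseteq P_2\subseteq\dots\subseteq P$.

### 5.2 Effect of a change of bounds

**Lemma 4.** *Let $z\in K$, $z\le u$ and $p=u\wedge(z+\varepsilon\mathbf 1)$. If $u\in P$, then $p\in P$. If $u\in P_k$, then $p\in P_{k+1}$.*

*Proof.* Note that $z\le p$. Consider a nonempty set $S$. If $p$ and $u$ agree on $S$, a witness for $u$ is also a witness for $p$. Otherwise $p_i=z_i+\varepsilon$ for some $i\in S$, and $z$ is a witness. Hence $p\in P$.

If $u\in P_k$, then $z'=(u-\theta^k\mathbf 1)\wedge\mathbf 1$ belongs to $OPS$. The point $(1-\theta)z+\theta z'+\theta^{k+1}\mathbf 1$ therefore belongs to $OPS+\theta^{k+1}\mathbf 1$. It is at most $u$, and it is at most $z+2\theta\mathbf 1=z+\varepsilon\mathbf 1$. It is thus at most $p$, which proves $p\in P_{k+1}$. ∎

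### 5.3 Attaining the displayed points

The sets $P_k$ are defined through the outer approximation, so we must still show that their points can be attained. Let $\mathcal T_r$ be the set of all permutations of the vector
$$\frac1m\big(\theta^{\min\{1,r\}},\theta^{\min\{2,r\}},\dots,\theta^{\min\{m,r\}}\big).$$
The next proof compares each weight with the sum of the smaller ones. Helfrich et al. (2023) use a related comparison for multiplicative approximations.

**Lemma 5.** *If $OPS+\tau\subseteq IPS$ for every $\tau\in\mathcal T_r$, then $P_r\subseteq IPS$.*

*Proof.* Let $p\in P_r$ and $w\ge0$. It suffices to show that $w^\top p\ge\sigma_{IPS}(w)$. Renumber the objectives so that $w_1\le\dots\le w_m$, and put $s=w^\top p-\sigma_{OPS}(w)$.

Take a witness $z$ for $S=\{j,\dots,m\}$. By (2), we may assume that $z\le\mathbf 1$. Then
$$s\ge w^\top(p-z)\ge\varepsilon w_j-\sum_{i<j}w_i.$$
In particular, $s\ge0$. The numbers $T_j=s+\sum_{i\le j}w_i$ thus satisfy $T_j\le(1+1/\varepsilon)T_{j-1}\le T_{j-1}/\theta$, with $T_0=s$. Hence $\theta^jw_j\le s$ for all $j$.

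If $r$ is finite, then $p\in OPS+\theta^r\mathbf 1$ also gives $\theta^rw_j\le s$. For $\tau_j=\theta^{\min\{j,r\}}/m$, we conclude that $w^\top\tau\le s$. Therefore
$$\sigma_{IPS}(w)\le\sigma_{OPS}(w)+w^\top\tau\le w^\top p.\qquad∎$$

**Theorem 2.** *Consider any MOP as in Section 2, and let $1\le r\le\infty$. Run the algorithm of Section 3.2 for each $\tau\in\mathcal T_r$, and combine all computed points and inequalities. This takes $O(N(m,r,\varepsilon))$ weighted-sum problems, with $N$ as in (1). The resulting database supports $r$ rounds, with the replies*
$$R_k=\{p\wedge\mathbf 1\mid p\in P_k,\ p\wedge\mathbf 1\le u^k\}.\tag{9}$$

*Proof.* There are at most $m!$ runs, and (8) applies to each of them. The product of all tolerances except the smallest is $\Theta(\varepsilon^{2\kappa(m,r)})$. The ratio of the second smallest tolerance to the smallest is $1$ if $r<m$, and $1/\theta$ otherwise. This proves the bound on the number of optimizations.

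Combining the runs enlarges $IPS$ and shrinks $OPS$, so Lemma 5 gives $P_r\subseteq IPS$. Property (2) also holds for $IPS$. Hence $R_k\subseteq IPS$ for $k\le r$, and the points of $R_k$ satisfy the bounds by construction.

It remains to check the second condition of Definition 1. For $k=1$, it follows from $K+\varepsilon\mathbf 1\subseteq P_1$. In round $k+1$, the bounds satisfy $u^{k+1}\ge\hat p\wedge\mathbf 1$ for some $\hat p\in P_k$. Put $u=\hat p\vee u^{k+1}$. Then $u\in P_k$ and $u\wedge\mathbf 1\le u^{k+1}$.

Let $z\in K$ with $z\le u^{k+1}$. By Lemma 4, the point $p=u\wedge(z+\varepsilon\mathbf 1)$ lies in $P_{k+1}$. Then $p\wedge\mathbf 1$ belongs to $R_{k+1}$ and is at most $z+\varepsilon\mathbf 1$. ∎

## 6 Lower bound on the size of the database

### 6.1 General idea behind the lower bound

Consider objectives with very different exchange rates, so that a concession of order $\varepsilon$ in one objective pays for a large gain in the next. A decision maker who fixes the bounds one after another then forces the replies closer to the boundary of $K$, by a factor of order $\varepsilon$ in each round. As the boundary is curved, this requires a large database.

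To make this precise, define
$$A_1=K+\varepsilon\mathbf 1,\qquad A_{k+1}=\{u\wedge(z+\varepsilon\mathbf 1)\mid u\in A_k,\ z\in K,\ z\le u\}.$$

**Lemma 6.** *If $r$ is finite and $Y$ supports $r$ rounds, then $A_r\subseteq IPS(Y)$.*

*Proof.* Fix a rule for the replies. We show by induction that for each $p\in A_k$, some session has a point at most $p$ in its $k$th reply. For $k=1$, this follows from Definition 1 and (2).

Now let $p=u\wedge(z+\varepsilon\mathbf 1)\in A_{k+1}$. By induction, $u$ is a permitted choice in round $k+1$ of some session. The reply to $u$ contains a point that is at most $u$ and at most $z+\varepsilon\mathbf 1$. ∎

**Lemma 7.** *Let $F(z)=F_0+\sum_i\varphi_i(z_i)$, where the $\varphi_i$ are concave, increasing and differentiable. Suppose that $F\ge0$ on $Y$, and let $p\in IPS(Y)$ be in the domain of $F$. Then some $z\in Y$ satisfies*
$$\varphi_i(p_i)+\varphi_i'(p_i)(z_i-p_i)-\varphi_i(z_i)\le F(p)\qquad\text{for all }i.\tag{10}$$

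*Proof.* Since $\nabla F(p)\ge0$, some $z\in Y$ satisfies $\nabla F(p)^\top(z-p)\le0$. The left-hand sides of (10) are nonnegative, and their sum is $F(p)+\nabla F(p)^\top(z-p)-F(z)\le F(p)$. ∎

From now on, let $\psi(t)=3t-t^2$. On $[0,1]$ we have $1\le\psi'\le3$, with $\psi(0)=0$, $\psi(1/2)=5/4$ and $\psi(1)=2$. For $\varphi_i=\eta\psi$, the left-hand side of (10) equals $\eta(z_i-p_i)^2$.

### 6.2 A worst-case problem

**Theorem 3.** *For every $m\ge2$, $1\le r\le\infty$ and small $\varepsilon$, there is an MOP with linear objectives for which every database that supports $r$ rounds contains $\Omega(N(m,r,\varepsilon))$ points.*

*Proof.* It suffices to consider $r\le m$. Let $q=m-r+1$ if $r<m$, and let $q=2$ if $r=m$. Define
$$\eta_i=(4m\varepsilon)^{\max\{0,i-q\}},\qquad\varphi_i=\eta_i\psi,\qquad p_i^*=1/4.$$
If $r=m$, we make one exception: we put $L=\log(1/\varepsilon)$, $\varphi_1(t)=(\log t)/L$ and $p_1^*=\sqrt\varepsilon$. Take $f(x)=x$ and
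$$X=Z=\{z\in[0,1]^m\mid F(z)\ge0\},\qquad F(z)=\sum_i\big(\varphi_i(z_i)-\varphi_i(p_i^*)\big).$$
This set is nonempty, compact and convex.

For $q\le i\le m$, let $E_i$ be the set of all $p\in[2\varepsilon,1]^m$ with
$$p_1,\dots,p_i\le1/2,\qquad p_{i+1}=\dots=p_m=1,\qquad F(p)\ge3m\varepsilon\eta_i.$$
We show by induction that $E_i\subseteq A_{r-m+i}$. For $p\in E_i$, let $z=p-\varepsilon e^i$, and let $u$ be obtained from $p$ by replacing $p_i$ with 1. Then
$$z\in Z,\qquad z\le u,\qquad p=u\wedge(z+\varepsilon\mathbf 1),\qquad F(u)\ge\tfrac34\eta_i.$$
There are three cases.

- If $i=q$ and $r<m$, then $F(p-\varepsilon\mathbf 1)\ge F(p)-3m\varepsilon\ge0$. Hence $p\in A_1$.
- If $i=q$ and $r=m$, then $F(u-\varepsilon\mathbf 1)\ge\frac34-3m\varepsilon-(\log2)/L\ge0$. Hence $u\in A_1$ and $p\in A_2$.
- If $i>q$, then $\frac34\eta_i=3m\varepsilon\eta_{i-1}$. Hence $u\in E_{i-1}\subseteq A_{r-m+i-1}$ and $p\in A_{r-m+i}$.

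By Lemma 6, every database $Y$ that supports $r$ rounds therefore satisfies $E_m\subseteq IPS(Y)$.

Put $\Delta=3m\varepsilon\eta_m$. For each $i\ne q$, let $p_i$ range over a grid with spacing $3\sqrt{\Delta/\eta_i}$ in the interval $|p_i-1/4|\le1/(48m)$. In the exceptional coordinate, we instead let $\log p_1$ range over a grid with spacing $5\sqrt{L\Delta}$ in the interval $|\log(p_1/p_1^*)|\le L/(16m)$.

These $m-1$ coordinates contribute at most $1/16$ to $F$ in absolute value. As $\varphi_q'\ge1$, each grid point can be completed with a $p_q\in[1/8,3/8]$ such that $F(p)=\Delta$. For small $\varepsilon$, the completed point lies in $E_m$.

Lemma 7 now gives a $z\in Y$ with $|z_i-p_i|\le\sqrt{\Delta/\eta_i}$ in each ordinary coordinate. In the exceptional coordinate, it gives $\exp(t)-1-t\le L\Delta$ for $t=\log(z_1/p_1)$. Since $\exp(t)-1-t\ge\min\{t^2,1\}/4$ and $L\Delta<1/4$, this implies $|t|\le2\sqrt{L\Delta}$.

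Different grid points thus require different points of $Y$. The number of grid points is of order $\prod_{i\ne q}\sqrt{\eta_i/\Delta}$, with an additional factor $\sqrt L$ if $r=m$. Finally, $\eta_i/\Delta$ has order $\varepsilon^{-(m-i+1)}$ for $i>q$ and order $\varepsilon^{-(m-q+1)}$ for $i<q$. The product therefore has order $\varepsilon^{-\kappa(m,r)}$. ∎

Theorems 2 and 3 together give the exact order (1). The lower bound holds even if the database and the replies are chosen with full knowledge of the problem. Because the objectives are linear, evaluating convex combinations of the stored solutions gives no points beyond $\operatorname{conv}Y$.

## 7 Quality of the non-dominated points

### 7.1 Motivation and definition

We adapt an example from Section 4.3 of Rennen et al. (2011). Let $Z$ be the convex hull of
$$(1,0,1),\quad(0,1,1),\quad(\tfrac12+\varepsilon,\tfrac12+\varepsilon,0),\quad(\tfrac12,\tfrac12,\varepsilon),$$
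and let $Y$ consist of the first three points. Then $K+\varepsilon\mathbf 1\subseteq IPS(Y)$, and $(\frac12,\frac12,1)$ is non-dominated in $IPS(Y)$. Nevertheless, its third objective can be lowered by $1-\varepsilon$ at no cost. The following definition, which uses approximate efficiency in the sense of Tanaka (1995), excludes this behavior.

**Definition 4.** A point $p\in K$ is *strongly $\varepsilon$-Pareto optimal* if every $z\in K$ with $z\le p$ satisfies $p\le z+\varepsilon\mathbf 1$. A *strong $\varepsilon$-approximation* is a closed convex set $Q=Q+\mathbb R^m_+$ with $K+\varepsilon\mathbf 1\subseteq Q\subseteq K$, all of whose non-dominated points are strongly $\varepsilon$-Pareto optimal.

In particular, each non-dominated point of $Q$ lies within distance $\varepsilon$ of the Pareto set in the maximum norm.

**Theorem 4.** *(a) For every MOP as in Section 2, $O(\varepsilon^{-m(m-1)/4}\sqrt{\log(1/\varepsilon)})$ weighted-sum problems suffice to obtain a database $Y$ and a polyhedral strong $\varepsilon$-approximation contained in $IPS(Y)$.*

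*(b) For $m\ge3$ and small $\varepsilon$, there is an MOP with linear objectives such that $IPS(Y)$ can contain a strong $\varepsilon$-approximation only if*
$$|Y|=\Omega\big(\varepsilon^{-\max\{m-3/2,\ (m-2)(m-3)/4\}}\big).$$

*Proof of (a).* Apply Theorem 2 with $r=\infty$, so that $K+\varepsilon\mathbf 1\subseteq P\subseteq IPS(Y)$. Let $p$ be non-dominated in $P$, and let $z\in K$ with $z\le p$. By Lemma 4, $p\wedge(z+\varepsilon\mathbf 1)\in P$. This point must equal $p$, so $p\le z+\varepsilon\mathbf 1$. ∎

Part (b) follows from Propositions 1 and 2 below. Both use the following criterion.

**Lemma 8.** *Let $Q$ be convex, let $p\in Q$, and let $J$ be a set of coordinates. Suppose that no point of $Q$ is at most $p$ and strictly smaller in all coordinates of $J$. Suppose also that, for some $i$, there is a $\hat p\in Q$ with $\hat p_l\le p_l$ for all $l\ne i$, strictly so for $l\in J\setminus\{i\}$. Then every $p'\in Q$ with $p'\le p$ satisfies $p_i'=p_i$.*

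*Proof.* If $p'_i<p_i$, then for small $\beta>0$ the point $(1-\beta)p'+\beta\hat p$ is at most $p$ and strictly smaller on $J$. ∎

**Proposition 1.** *For $m\ge3$ and small $\varepsilon$, consider the MOP of Theorem 3 with $r=2$. If $IPS(Y)$ contains a strong $\varepsilon$-approximation $Q$, then $|Y|=\Omega(\varepsilon^{-(m-3/2)})$.*

*Proof.* A point of $[\varepsilon,1]^m$ belongs to $Q$ if $F\ge3m\varepsilon$, and it does not belong to $Q$ if $F<0$. Complete each grid point in the proof of Theorem 3 with the smallest $p_q$ for which $p\in Q$. Then $p_q\in[1/8,3/8]$ and $F(p)\ge0$.

As $\psi(3/8)<1$, replacing any $p_i$ with 1 raises $F$ by at least $\eta_m=4m\varepsilon$. Subtracting $(\varepsilon/3)\mathbf 1$ afterwards lowers $F$ by at most $m\varepsilon$, so the result lies in $Q$. Lemma 8, with $J=\{q\}$, shows that $p$ is non-dominated in $Q$.

Hence $p-2\varepsilon e^m\notin K$, and so $F(p)<6\varepsilon\eta_m\le\Delta$. The counting argument of Theorem 3 now applies, and $\kappa(m,2)=m-3/2$. ∎

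### 7.2 A quadratic exponent without interaction

In Section 6, the decision maker forced the approximation toward the boundary of $K$. In the next construction, convexity of $Q$ has this effect. Each objective $y_i$ is required to be large in one small region. Convex combinations with that region show that a nearby point with small $y_i$ cannot improve $y_i$ for free within $Q$. Strong $\varepsilon$-Pareto optimality then pushes that point closer to the boundary.

**Proposition 2.** *For $m\ge4$ and small $\varepsilon$, there is an MOP with linear objectives such that $|Y|=\Omega(\varepsilon^{-(m-2)(m-3)/4})$ whenever $IPS(Y)$ contains a strong $\varepsilon$-approximation $Q$.*

*Proof.* Let $n=m-3$, and write points as $(x,y)\in\mathbb R^3\times\mathbb R^n$. Decompose $x=t+s\mathbf 1$ with $t_1+t_2+t_3=0$. Choose distinct vectors $t^1,\dots,t^{n+1}$ in this plane, each of Euclidean norm $1/8$, and put $x^l=t^l+\frac12\mathbf 1$. For $j\le n$, define
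$$\ell_j(x)=\tfrac34+M(t^j-\mathbf 1)^\top(x-x^j).$$
This function is decreasing in each component of $x$. For a sufficiently large constant $M$, we have $\ell_j(x^l)<0$ whenever $l\ne j$. We can thus fix $\gamma_0\in(0,1/8)$ such that
$$\|x-x^l\|\le2\gamma_0\ \Longrightarrow\ \ell_j(x)\le0\text{ for }j\ne l,\ \text{ and }\tfrac12\le\ell_l(x)\le\tfrac78\text{ if }l\le n.\tag{11}$$

Put $\gamma_i=12^{-i}\gamma_0$ and $\lambda=4\varepsilon/\gamma_n$. The $\gamma_i$ do not depend on $\varepsilon$, so $\lambda$ is arbitrarily small compared with them when $\varepsilon$ is small. Define
$$G_i(y)=\tfrac12-\sum_{j\le i}\lambda^j\psi(y_j),\qquad F(x,y)=s-G_n(y).$$
The objectives are the coordinates, and the feasible set is
$$Z=\{(x,y)\in[0,1]^m\mid F(x,y)\ge0,\ \ y_j\ge\ell_j(x)\text{ for all }j\}.$$
This set is compact and convex. Its constraints are monotone, so $Z=K\cap[0,1]^m$.

Let $h(t,y)=\min\{s\mid(t+s\mathbf 1,y)\in Q\}$, with $\min\emptyset=\infty$. This function is convex. For $0\le i<l\le n+1$, let $D(i,l)$ be the set of all $(t,y)$ with
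$$\|t-t^l\|\le\gamma_i,\qquad y\in[2\varepsilon,1]^n,\qquad y_1,\dots,y_i\le\gamma_i,\qquad y_l=1\text{ if }l\le n.$$
We prove by induction on $i$ that
$$h(t,y)\le G_i(y)+6\varepsilon\lambda^i-\chi\lambda^{i+1}\qquad\text{on }D(i,l),\tag{12}$$
where $\chi=1$ if $l=i+1\le n$, and $\chi=0$ otherwise.

*The case $i=0$.* By (11), the point $(t+(\frac12-\chi\lambda)\mathbf 1,\ y-\varepsilon\mathbf 1)$ belongs to $Z$. Since $K+\varepsilon\mathbf 1\subseteq Q$, we get $h\le\frac12-\chi\lambda+\varepsilon$, which proves (12).

It follows that $(t+h\mathbf 1,y)$ lies in the unit cube, and hence in $Z$. On every $D(0,l)$ we therefore have
$$h(t,y)\ge G_n(y)\ge G_k(y)-4\lambda^{k+1}\ \ (0\le k\le n),\qquad|h(t,y)-\tfrac12|\le4\lambda.\tag{13}$$
In particular, (11) applies to $x=t+h(t,y)\mathbf 1$.

*The induction step.* Let $i\ge1$ and $(t,y)\in D(i,l)$, and put $p=(x,y)$ with $x=t+h(t,y)\mathbf 1$. We apply Lemma 8, with $J$ the three $x$-coordinates, to each of $x_1,x_2,x_3,y_1,\dots,y_i$. Its first assumption holds by the definition of $h$. We now construct the required points $\hat p$.

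For $x_a$, let $t'=t+\gamma_1(e^a-\frac13\mathbf 1)$. Then $(t',y)\in D(0,l)$. By (13), the point $(t'+h(t',y)\mathbf 1,y)$ is smaller than $p$ by at least $\gamma_1/3-8\lambda>0$ in the other two $x$-coordinates.

For a coordinate $y_j$, it suffices to find a $\hat y$ that differs from $y$ only in that coordinate and satisfies $h(t,\hat y)<h(t,y)$. If $j<i$, take $\hat y=y+\gamma_ie^j$. Then $(t,\hat y)\in D(i-1,l)$, and the induction hypothesis and (13) give
$$h(t,\hat y)\le G_{i-1}(y)-\gamma_i\lambda^j+6\varepsilon\lambda^{i-1}<G_{i-1}(y)-4\lambda^i\le h(t,y).$$

If $j=i$, obtain $\hat y$ by replacing $y_i$ with 1. Write $t=(1-\beta)t'+\beta t^i$ with $\beta=6\gamma_i$. Then $\|t'-t\|\le\beta$, so $(t',\hat y)\in D(i-1,l)$. Moreover, $(t^i,\hat y)\in D(i-1,i)$, where $\chi=1$. Convexity of $h$, the induction hypothesis and $6\varepsilon\le\frac32\gamma_i\lambda$ give
$$h(t,\hat y)\le G_{i-1}(y)+6\varepsilon\lambda^{i-1}-\beta\lambda^i\le G_{i-1}(y)-\tfrac92\gamma_i\lambda^i.$$
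This is smaller than $h(t,y)$, because (13) implies $h(t,y)\ge G_{i-1}(y)-(3\gamma_i+4\lambda)\lambda^i$.

As $Q$ is closed and contained in $\mathbb R^m_+$, it has a non-dominated point $p'\le p$. By Lemma 8, $p'=(x,y')$ with $y_j'=y_j$ for all $j\le i$. We have $p'\in Z$.

Lowering $y_i'$ by $2\varepsilon$ gives a point of the unit cube that satisfies all constraints $y_j\ge\ell_j(x)$, by (11) and $i\ne l$. Since $p'$ is strongly $\varepsilon$-Pareto optimal, this point is not in $Z$, so it violates $F\ge0$. Hence $F(p')<6\varepsilon\lambda^i$.

If $\chi=1$, then $y'_{i+1}\ge\ell_{i+1}(x)\ge1/2$, so $\psi(y'_{i+1})\ge1$. In either case,
$$F(p')\ge h(t,y)-G_i(y)+\chi\lambda^{i+1}.$$
This proves (12).

*Counting.* Take $i=n$, $l=n+1$ and $t=t^{n+1}$ in (12). For every $y\in[2\varepsilon,\gamma_n]^n$, we obtain a point $(x,y)\in Q\subseteq IPS(Y)$ with $F(x,y)\le6\varepsilon\lambda^n$. By Lemma 7, some $(\tilde x,\tilde y)\in Y$ satisfies $|\tilde y_j-y_j|\le\sqrt{6\varepsilon\lambda^{n-j}}$ for all $j$. A grid with three times these spacings gives
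$$|Y|=\Omega\Big(\prod_{j=1}^n\varepsilon^{-(n-j+1)/2}\Big)=\Omega\big(\varepsilon^{-n(n+1)/4}\big).\qquad∎$$

## 8 Application of the results

### 8.1 Preparing a database

Theorem 2 requires no new optimization routine. An implementation of the algorithm of Section 3.2 is run for each tolerance vector in $\mathcal T_r$. The replies (9) can then be explored by linear programming, with one auxiliary vector for each set $S$ in Definition 3. Table 1 lists some of the exponents.

| $m$ | $r=1$ | $r=2$ | $r=3$ | $r=\infty$ |
|---|---|---|---|---|
| 3 | 1 | 1.5 | 1.5 | 1.5 |
| 4 | 1.5 | 2.5 | 3 | 3 |
| 5 | 2 | 3.5 | 4.5 | 5 |
| 10 | 4.5 | 8.5 | 12 | 22.5 |

*Table 1: The exponent $\kappa(m,r)$. For $r\ge m$, there is an additional factor $\sqrt{\log(1/\varepsilon)}$.*

The case $r=2$ offers a useful compromise. Since $K+\varepsilon\mathbf 1\subseteq P_1$, its database provides a reply to every $u$ for which $u-\varepsilon\mathbf 1$ is attainable. A system that may refuse tighter bounds thus needs only $O(\varepsilon^{-(m-3/2)})$ optimizations when $m\ge3$. The larger exponents arise when every displayed point must in turn be accepted as a bound.

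### 8.2 Optimizing during the session

If new optimizations are allowed, the sandwich algorithm can be restarted with the current bounds in every round. By Theorem 1, this takes $O(r\,\varepsilon^{-(m-1)/2})$ optimizations for $r$ rounds. For a session of $m$ rounds, the worst-case saving over complete preparation is therefore a factor
$$\Theta\big(\varepsilon^{-(m-1)(m-2)/4}\sqrt{\log(1/\varepsilon)}\big).$$

Theorem 4 similarly supports the final projection proposed by Bokrantz and Miettinen (2015). By the grid argument of Papadimitriou and Yannakakis (2000), $O(\varepsilon^{-(m-1)})$ Pareto optimal points suffice to match the whole Pareto set up to $\varepsilon$, without any convex combinations. For $m\ge8$, Theorem 4(b) shows that a convex approximation whose non-dominated points are all strongly $\varepsilon$-Pareto optimal can require a larger order than this.

## 9 Conclusions and future research

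For convex problems with a fixed number of objectives, we have determined the worst-case order of the number of optimizations needed to prepare for any given number of changes of the upper bounds. The exponent increases from $(m-1)/2$ to $m(m-1)/4$ and then stays constant. The sandwich algorithm of Rennen et al. (2011) attains these orders when it is run with suitable tolerances and combined with the replies (9).

Several questions remain open. For strong $\varepsilon$-approximations, Theorem 4 determines the exponent for $m=3$ and its leading term $m^2/4$ for large $m$. It does not determine the exact exponent for $m\ge4$.

Our model also requires the bounds to hold exactly. If violations of size $\varepsilon$ are allowed, an ordinary approximation suffices. It would be useful to know the cost for tolerances between these two cases.

Finally, our results are asymptotic worst-case bounds, and we have not optimized their dependence on $m$. Numerical experiments would be needed to learn how often the widely differing exchange rates of Section 6 occur in applications.
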